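# Minimax rates for linearly interpolated FDH estimators under partial convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the estimation of a nonconvex production set with $d$ inputs and outputs, when convexity holds only within given groups of variables, which may overlap. The estimator is obtained from the Free Disposal Hull (FDH) by repeated linear interpolation within the groups, and it has no smoothing parameter. We take production sets in the unit cube, densities bounded away from zero on the set, and the volume of the error as loss. No smoothness is assumed. For every system of groups we show that the minimax rate is $n^{-2/(d+s)}$, up to a logarithmic factor, and that the estimator attains it up to such a factor. Here $s$ is a version of the scattering number of the graph formed by the groups. The logarithm is absent under an explicit condition on the graph, and it cannot be dropped in general. The classical FDH and DEA rates are the extreme cases $s=d$ and $s=1$. With one output and feasible inaction, diminishing marginal returns to each input already give the exact DEA rate, although returns to scale may increase. In this model the estimator solves a linear program, and at smooth, strictly curved frontier points the efficiency score has a continuous limit law that is known up to scale.

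**Key words:** Nonparametric frontiers; Nonconvex technologies; Separate convexity; Minimax rate; Scattering number.

**AMS Classification:** 62G05, 62G20, 62P20, 52A30, 60D05

## 1 Introduction

In productivity analysis, firms turn inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$. The feasible plans form the production set $\Psi$, in dimension $d=p+q\ge2$. The Farrell input efficiency of a plan is

$$\theta(x,y)=\inf\{\theta\ge0\mid(\theta x,y)\in\Psi\}.\tag{1.1}$$

Both $\Psi$ and $\theta$ have to be estimated from $n$ observed plans lying in $\Psi$.

Two estimators dominate the subject. The FDH of Deprins, Simar and Tulkens (1984) assumes only free disposability and converges at the rate $n^{-1/d}$. Data Envelopment Analysis (DEA), which goes back to Farrell (1957), also assumes convexity and converges at the rate $n^{-2/(d+1)}$. Korostelev, Simar and Tsybakov (1995a, 1995b) showed that these rates are minimax. Convexity, however, excludes technologies as simple as $y\le(x_1x_2)^{0.8}$.

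Jeong and Simar (2006) proposed to interpolate the FDH linearly without assuming convexity. Their LFDH estimator is more accurate than the FDH in simulations, but its rate is still $n^{-1/d}$. Local polynomial methods (Hall, Park and Stern, 1998) are faster, at the price of a smooth frontier and a bandwidth. This raises the question of which linear interpolations are justified for a nonconvex technology, and how much they can improve the rate.

Economic theory usually justifies interpolation in a few variables while the others are held fixed. Convex input sets allow it among the inputs, and diminishing marginal returns allow it between one input and one output. Estimators under assumptions of this kind were proposed by Petersen (1990), Bogetoft, Tama and Tind (2000), Post (2001) and Podinovski (2005). Related statistical work treats planar sets that are convex along two directions (Cholaquidis and Cuevas, 2018), quasiconvex regression (Mukherjee, Patra, Johnson and Morita, 2020) and the computation of separately concave regression (Ki and Guntuboyina, 2025). We know of no published minimax theory for frontiers covering the range between FDH and DEA.

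The objective of this paper is to find the minimax exponent for every assumption of this kind, with volume loss and a density bounded away from zero on a set in the unit cube. Join two variables when interpolation between them is allowed, and let $k(S)$ be the number of connected components of this graph restricted to a set $S$ of variables. Up to a logarithmic factor, the rate is

$$n^{-2/\max_S\{|S|+k(S)\}}.$$

So the DEA exponent holds if and only if deleting any $m\ge0$ variables leaves at most $m+1$ components. For instance, convexity in $d$ pairs of variables arranged in a cycle gives exactly the same rate as full convexity.

Section 2 describes the model and Section 3 defines the estimator. Section 4 gives the minimax rates. Section 5 treats efficiency scores at smooth frontier points, and Section 6 concludes. The geometric inequality behind the upper bounds is proved in the Appendix.

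## 2 Partially convex technologies

We scale all variables to $[0,1]$ and write a plan as $z=(\mathbf 1-x,y)\in I=[0,1]^d$, so that larger coordinates are better. Vector inequalities are componentwise and $e_j$ is the $j$-th unit vector. The symbol $|\cdot|$ denotes cardinality, Lebesgue measure or Euclidean norm, according to its argument.

Let $\mathcal J$ be any family of subsets of $\{1,\dots,d\}$, called blocks. A closed set $A\subset\mathbb R^d$ is *admissible* if it has two properties.

- If $z\in A$ and $z'\le z$, then $z'\in A$.
- If $z,z'\in A$ differ only in the coordinates of one block, then $A$ contains the segment $[z,z']$.

**Assumption 1.** $\Psi$ is the intersection of $I$ with an admissible set.

Equivalently, $\Psi$ is closed and has the two properties within $I$. Indeed $\Psi-\mathbb R_+^d$ is then admissible, as one sees by taking positive parts.

**Assumption 2.** The observations $Z_1,\dots,Z_n$ are iid with a density $f$ that vanishes outside $\Psi$ and satisfies $f\ge f_0$ on $\Psi$, for a fixed $f_0\in(0,1]$.

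Let $G$ be the graph on $\{1,\dots,d\}$ in which two variables are adjacent when some block contains both. Define $s\ge1$ by

$$d+s=\max_{S\ne\emptyset}\{|S|+k(S)\}.\tag{2.1}$$

Thus $s$ is the largest excess of the number of remaining components over the number of deleted vertices. It equals the scattering number of Jung (1978) whenever that number is positive. A set attaining the maximum in (2.1) is *critical*. We write $h$ for the largest length of a chain $S_1\subsetneq\dots\subsetneq S_h$ of critical sets.

One case deserves a name. In the *diminishing returns model*, $q=1$, the blocks are $\{j,d\}$ for $j=1,\dots,p$, and inaction $(x,y)=(0,0)$ is feasible. Then $\Psi=\{(x,y)\mid 0\le y\le g(x)\}$, where $g:[0,1]^p\to[0,1]$ is nondecreasing and concave in each input separately.

## 3 The IFDH estimator

### 3.1 Main idea

Almost surely, no two observations share a coordinate. Hence, unless one block contains all the variables, the observations themselves cannot be interpolated. Points of the FDH staircase can be, and the resulting points serve as endpoints for further interpolations. We repeat this operation indefinitely.

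The limit has no simple description by supporting hyperplanes or orthants, on which the usual analyses of DEA and FDH rest. We study instead the volume that one more observation adds to it.

### 3.2 Definition of the IFDH estimator

For $E\subset\mathbb R^d$, let $\operatorname{hull}(E)$ be the intersection of all admissible sets containing $E$. The iteratively interpolated FDH (IFDH) estimator is

$$\widehat\Psi_n=I\cap\operatorname{hull}\{Z_1,\dots,Z_n\}.\tag{3.1}$$

The score $\hat\theta_n$ is obtained by using $\widehat\Psi_n$ in (1.1). In the diminishing returns model we add the plan of inaction, $z=(1,\dots,1,0)$, to the sample.

The hull results from the following steps.

**Step 1:** Start from $\bigcup_i(Z_i-\mathbb R_+^d)$.

**Step 2:** Add all segments whose endpoints belong to the current set and differ only within one block.

**Step 3:** Repeat Step 2 indefinitely and take the closure of the union.

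The closure is admissible because, if it contains $z$ and $z'$, then the union contains $z-t\mathbf 1$ and $z'-t\mathbf 1$ for every $t>0$. The estimator lies between the FDH and DEA estimators, does not depend on the units of measurement, and satisfies $\widehat\Psi_n\subset\Psi$.

**Remark 1.** In the diminishing returns model the estimated frontier $\hat g$ is continuous and is found by one linear program. Form the product grid generated by $0$, $1$ and the input coordinates of the FDH-efficient firms. Consider the nonnegative functions on this grid that envelop these firms and are nondecreasing and concave along every grid line. This class is closed under minima, so minimizing the sum of the values gives its least element. The multilinear interpolant of that element is nondecreasing and separately concave. It equals $\hat g$, because a separately concave function dominates the multilinear interpolant of its grid values. This reduction to a grid is due to Matoušek and Plecháč (1998).

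## 4 Minimax rates

### 4.1 Main results

The suprema below are over all $(\Psi,f)$ satisfying Assumptions 1–2, and the infima are over all estimators $\widetilde\Psi$. The positive constants $c,C$ depend only on $d$ and $f_0$.

**Theorem 4.1.** *For every family $\mathcal J$ and all sufficiently large $n$,*

$$c\,n^{-2/(d+s)}\le\inf_{\widetilde\Psi}\sup E|\widetilde\Psi\,\triangle\,\Psi|\le\sup E|\Psi\setminus\widehat\Psi_n|\le C\,n^{-2/(d+s)}(\log n)^{3(h-1)}.$$

*In particular, if no critical set contains another, the minimax rate is exactly $n^{-2/(d+s)}$ and the IFDH estimator attains it.*

Table 1 lists some cases with $h=1$. The first two rows are the classical ones.

| Blocks | Exact minimax rate |
|---|---|
| None (FDH) | $n^{-1/d}$ |
| All variables together (DEA) | $n^{-2/(d+1)}$ |
| A partition into $k$ groups | $n^{-2/(d+k)}$ |
| Pairs forming a cycle through all variables | $n^{-2/(d+1)}$ |
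| All input–output pairs, $p=q$ | $n^{-2/(d+1)}$ |
| All input–output pairs, $p\ge q+2$ | $n^{-1/p}$ |
| All input–output pairs and the block of all inputs, $p\ge q$ | $n^{-2/(d+1)}$ |

Table 1: *Examples of Theorem 4.1.*

The slow rate in the sixth row has a simple cause: the set of inputs at which a firm can operate at all may be an arbitrary monotone set. With one output, feasible inaction removes this obstacle.

**Theorem 4.2.** *Restrict the suprema to the diminishing returns model. Then the minimax risk and $\sup E\int_{[0,1]^p}|\hat g-g|$ are both of exact order $n^{-2/(p+2)}$, the rate for concave frontiers.*

### 4.2 Upper bounds

The main step shows that few points outside an admissible set add little volume to it. For convex bodies, the sublevel sets of the added volume are the illumination bodies of Werner (1994).

**Proposition 4.1.** *Let $A\subset\mathbf 1-\mathbb R_+^d$ be admissible and let $0<\varepsilon\le1$. Put*

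$$\gamma(z)=|(I\cap\operatorname{hull}(A\cup\{z\}))\setminus A|,\qquad B=\{z\in I\setminus A\mid\gamma(z)\le\varepsilon\}.$$

*Then, with $C$ depending only on $d$,*

$$|B|\le C\varepsilon^{2/(d+s)}\{1+\log(1/\varepsilon)\}^{3(h-1)}.$$

*If the blocks are $\{j,d\}$, $j<d$, and $(1,\dots,1,0)\in A$, then $|B|\le C\varepsilon^{2/(d+1)}$.*

The proof is in the Appendix. Write $\Omega(\varepsilon)$ for the relevant bound and $v_m=E|\Psi\setminus\widehat\Psi_m|$. Let $A$ be the hull after $m$ observations. The next observation reduces the missing volume by $\gamma(Z_{m+1})$, so

$$v_m-v_{m+1}\ge f_0\varepsilon\{v_m-\Omega(\varepsilon)\}.$$

For $m+1\ge1/f_0$, take $\varepsilon=\varepsilon_m=1/\{f_0(m+1)\}$. This gives

$$(m+1)v_{m+1}\le mv_m+\Omega(\varepsilon_m).$$

The power of $\varepsilon$ in $\Omega$ is less than one, so summing over $m<n$ proves the upper bounds of both theorems. □

### 4.3 Lower bounds

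We use Assouad's lemma in the following form. Suppose that $M$ disjoint cells, each of volume of order $1/n$, can be removed from a set in any combination, always leaving a member of the model with volume bounded away from zero. Then the minimax risk is at least $cM/n$. Indeed, for uniform densities, the laws of the sample under two sets differing by one cell have total variation affinity at least $(1-C/n)^n$.

Let $S$ be critical, with components $S^1,\dots,S^k$, and put $\delta=n^{-2/(|S|+k)}$. Choose $j_l\in S^l$, write $R^l=S^l\setminus\{j_l\}$, and define

$$\sigma_l(z)=z_{j_l}+\frac1{8d}\sum_{j\in R^l}(z_j+z_j^2),\qquad \Psi_0=\Big\{z\in I\Bigm|\sum_{l=1}^k\lceil\sigma_l(z)/\delta\rceil\le N\Big\}.$$

Here $N$ is the value of the last sum at the centre of $I$. Take $\alpha\in\mathbb Z^k$ with $\sum_l\alpha_l=N$, and numbers $\xi_j\in[0,1]$, $j\in\bigcup_lR^l$, from a grid of mesh $6\sqrt{d\delta}$. The cell $(\alpha,\xi)$ consists of the $z\in\Psi_0$ such that

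$$\sigma_l(z)-\frac1{8d}\sum_{j\in R^l}(z_j-\xi_j)^2>(\alpha_l-1)\delta,\qquad l=1,\dots,k.\tag{4.1}$$

On this cell $\lceil\sigma_l/\delta\rceil=\alpha_l$ for every $l$, and $|z_j-\xi_j|<\sqrt{8d\delta}$. So the cells are disjoint and relatively open in $\Psi_0$. Keep those whose $S$-coordinates are near the centre of the cube. Each has volume of order $\delta^{k+(|S|-k)/2}=1/n$, and their number is of order $\delta^{-(k-1)-(|S|-k)/2}=n\delta$.

Remove any collection of cells and fix the coordinates outside $S^l$. This determines $\alpha$. The remaining section is $\{\sigma_l\le\alpha_l\delta\}$ cut by half-spaces, because the left side of (4.1) is affine, with positive coefficients on $S^l$. Hence the section is convex and freely disposable. Every block meets $S$ within a single component, and the set does not depend on the coordinates outside $S$. So Assumption 1 holds. The set also contains $[0,1/4]^d$ for large $n$. The lower bound of Theorem 4.1 follows.

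For Theorem 4.2, use $S=\{1,\dots,d\}$, $k=1$ and $j_1=d$. All the sets then contain $(1,\dots,1,0)$. □

**Remark 2.** The logarithm cannot be deleted from Theorem 4.1. Let $d=3$, with blocks $\{1,3\}$ and $\{2,3\}$, so that $s=1$ and $h=2$. Put $L=(\log n)/3$ and $u=1-z_1-z_2$, and start from the set $z_3\le1+L^{-1}\log u$.

For each dyadic $u_0\in[e^{-L/2},1/4]$, the strip $u_0<u<2u_0$ contains at least $c\sqrt{n/L}$ disjoint squares of side $r=(Lu_0^2/n)^{1/4}=o(u_0)$. On each square we may subtract from the frontier a smooth bump of height $cr^2/(Lu_0^2)$. For small $c$ this preserves monotonicity and concavity in each of $z_1$ and $z_2$. Each bump has volume of order $1/n$, and the number of strips is of order $L$. So the minimax risk is at least $c\,n^{-1/2}(\log n)^{1/2}$.

## 5 Asymptotic distribution

### 5.1 Asymptotics of the IFDH efficiency score

Fix a plan $(x_0,y_0)$ and let $\theta_0=\theta(x_0,y_0)$. Let $z_0$ represent the frontier point $(\theta_0x_0,y_0)$.

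**Assumption 3.** The point $z_0$ is interior to $I$. Near $z_0$ we have $\Psi=\{F\le0\}$, where $F$ is twice continuously differentiable, $F(z_0)=0$, and all $\partial F/\partial z_j$ are positive.

At such a point, connectedness of $G$ is enough for the DEA rate. Constants in this section may depend on $\Psi$ and on the plan.

**Theorem 5.1.** *Under Assumptions 1–3, if $G$ is connected, then $\hat\theta_n(x_0,y_0)\ge\theta_0$ and, for some $t_0>0$,*

$$\Pr\{\hat\theta_n(x_0,y_0)-\theta_0>t\}\le C\exp(-cnt^{(d+1)/2}),\qquad0<t\le t_0.$$

Change the origin and the units so that $z_0=0$ and $\nabla F(0)=\mathbf 1$. The plan $((\theta_0+t)x_0,y_0)$ becomes $-tv$, with $v\ge0$ and $v\neq0$. So the theorem follows from the next lemma.

**Lemma 5.1.** *Under the same assumptions, for each $\epsilon\in(0,1]$ there are $r,c,C>0$ such that, for all $\delta\in(0,1]$, with probability at least $1-C\exp(-cn\delta^{(d+1)/2})$,*

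$$\widehat\Psi_n\supset\{z\mid |z|\le r,\ F(z)+\epsilon|z|^2<-\delta\}.$$

*Proof.* Put $\Phi=F+\epsilon|z|^2$. Choose $r$ so that the ball of radius $2r$ lies in $I$ and in the neighbourhood of Assumption 3, and so that the partial derivatives of $F$ and $\Phi$ lie in $[1/2,2]$ there. Let $A$ be the hull of the sample, and let $z^*$ minimize $\Phi$ on $\{|z|\le r\}\setminus\operatorname{int}A$.

If the inclusion fails, then $D=-F(z^*)>\delta+\epsilon|z^*|^2$. Since $\Phi(z^*)\ge-D$,

$$A\supset\{z\mid|z|\le r,\ \Phi(z)<-D\}.\tag{5.1}$$

Suppose first that $D\le D_0$, a small constant. Consider

$$U=\Big\{z^*+\frac D{4d}\mathbf 1+\xi\Bigm||\xi|\le c_1\sqrt D,\ \Big|\sum_j\xi_j\Big|\le c_1D\Big\}.$$

We have $F(z^*+D\mathbf 1/(4d))\le-D/2$, and $\nabla F=\mathbf 1+O(\sqrt D)$ on $U$. Hence $U\subset\Psi$ for small $c_1$.

We claim that $U\cap A=\emptyset$. Let $ij$ be an edge of $G$, and let $u\in A$ satisfy $|u|\le(1+\epsilon^{-1/2})\sqrt D$. As $F(u)\le0$, we have $\Phi(u\pm\sqrt D(e_i-e_j))\le CD$. By (5.1), both points $u\pm\sqrt D(e_i-e_j)-C_2De_j$ lie in $A$, for a constant $C_2$ not depending on $c_1$. Interpolation gives

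$$u-t(e_i-e_j)-C_2|t|\sqrt D\,e_j\in A,\qquad|t|\le\sqrt D.\tag{5.2}$$

Given a point of $U\cap A$, write its $\xi$ as $\sum t_{ij}(e_i-e_j)+(\sum_j\xi_j)e_1$. The first sum runs over the edges of a spanning tree, and $|t_{ij}|\le Cc_1\sqrt D$. Apply (5.2) once for each edge. For small $c_1$ and $D_0$ the intermediate points satisfy the required norm bound, and the final point dominates $z^*+\{1/(4d)-Cc_1\}D\mathbf 1$. For small $c_1$ this puts $z^*$ in $\operatorname{int}A$, a contradiction.

Thus $U$ contains no observation. Use the coordinates $(z_1,\dots,z_{d-1},\sum_jz_j)$, and note that $|z^*|\le C\sqrt D$ and $|\sum_jz_j^*|\le CD$. When $2^l\delta<D\le2^{l+1}\delta$, the set $U$ therefore contains one of a bounded number of fixed boxes of volume $c(2^l\delta)^{(d+1)/2}$. A union bound over these boxes and over $l\ge0$ gives the stated probability.

If $D>D_0$, then a cube $z^*+(0,c]^d\subset\Psi$ of fixed size contains no observation. This has probability at most $Ce^{-cn}$. □

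We turn to the limit law in the diminishing returns model. Let $\mathcal C$ be the class of continuous, compactly supported functions $\varphi\ge0$ on $\mathbb R^p$ such that $\varphi(a)+|a|^2$ is convex in each coordinate. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^p\times\mathbb R_+$, and define

$$W_p=\sup\{\varphi(0)\mid\varphi\in\mathcal C,\ \varphi(a)\le t\text{ for all }(a,t)\in\Pi\}.\tag{5.3}$$

**Theorem 5.2.** *Consider the diminishing returns model under Assumption 2, with $z_0$ interior to $I$. Suppose that $g$ is twice continuously differentiable near $x_*=\theta_0x_0$, with $\partial_jg(x_*)>0$ and $\partial_j^2g(x_*)<0$ for all $j$. Suppose that the restriction of $f$ to $\Psi$ is continuous at $z_0$, with value $f_*$. Then*

$$n^{2/(p+2)}\{\hat\theta_n(x_0,y_0)-\theta_0\}\ \xrightarrow{\ \mathcal L\ }\ \frac{\mu\,W_p}{x_0'\nabla g(x_*)},\qquad \mu=\Big(f_*^{-2}\prod_{j=1}^p\frac{|\partial_j^2g(x_*)|}2\Big)^{1/(p+2)}.$$

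*The variable $W_p$ is positive and finite, and its distribution is continuous.*

The mixed derivatives of $g$ do not appear, and the Hessian may be indefinite. For $p=1$ the estimator is DEA, whose limit law is due to Gijbels, Mammen, Park and Simar (1999).

*Proof.* Put $\delta=\mu n^{-2/(p+2)}$ and $\omega_j=(2\delta/|\partial_j^2g(x_*)|)^{1/2}$, so that $nf_*\delta\prod_j\omega_j=1$. Take any sequence $x_{(n)}=x_*+O(\delta)$, write $x=x_{(n)}+(\omega_ja_j)_j$, and set

$$D_n(a)=\{g(x)-\hat g(x)\}/\delta,\qquad G_n(a)=-g(x)/\delta.$$

Then $D_n+G_n$ is separately convex, and $\partial_j^2G_n\to2$ locally uniformly.

Represent an observation $(x,y)$ by $(a,\{g(x)-y\}/\delta)$. On bounded sets the intensity of these points tends to one in $L^1$. So, for each $R$, they can be coupled to agree with $\Pi$ on $Q_R=\{|a|\le R,\ t\le R^2\}$ with probability tending to one. A function in $\mathcal C$ supported in $|a|\le R$ is bounded by $R^2$, so only the points in $Q_R$ constrain it. Let $W_{p,R}$ be the supremum (5.3) over such functions. Then $W_{p,R}\uparrow W_p$.

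Let $\varphi$ be feasible for $W_{p,R}$ and let $0<\rho<1$. For $n$ large, depending only on $R$ and $\rho$, the function $g-\rho\delta\varphi$ is nonnegative and separately concave. It is nondecreasing, because on each coordinate line it is concave and equals $g$ near the right endpoint. On the coupling event it envelops the data. Hence $D_n(0)\ge\rho W_{p,R}$ with probability tending to one.

Conversely, fix $\epsilon\in(0,1/4)$ and $M>0$, and put $R=(M/\epsilon)^{1/2}$. By Lemma 5.1, $D_n(a)\le M+\epsilon|a|^2$ on $|a|\le2R$, with a probability whose lower limit tends to one as $M\to\infty$. On this event

$$\varphi=\{(1-3\epsilon)D_n-2\epsilon|a|^2\}_+$$

vanishes on $R\le|a|\le2R$, and we extend it by zero. On $|a|\le 2R$, the function $\varphi+|a|^2$ is the maximum of $|a|^2$ and

$$(1-3\epsilon)(D_n+G_n)+\{(1-2\epsilon)|a|^2-(1-3\epsilon)G_n\}.$$

So $\varphi\in\mathcal C$ for large $n$. Since $\varphi\le D_n$, it is feasible on the coupling event, and $(1-3\epsilon)D_n(0)\le W_p$.

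The sequence $D_n(0)$ is tight by Lemma 5.1. The two comparisons therefore show that $W_p$ is finite and that $D_n(0)\to W_p$ in law.

The function $(R^2-|a|^2)_+$ belongs to $\mathcal C$ and is feasible for small $R$, so $W_p>0$. Now fix $w>0$ and $R^2>w$. If $\Pi\cap Q_R$ is empty, then $W_p\ge R^2>w$. Otherwise, write the heights of its points as $\rho t_i$ with $\max_it_i=1$, and condition on everything except $\rho$, which has a density. As a function of $\rho\in(0,\infty)$, the supremum (5.3) is nondecreasing and concave, since $\mathcal C$ is convex. It is at least $R^2$ for large $\rho$, so it takes the value $w$ at most once. Thus $\Pr(W_p=w)=0$.

Finally, take $x_{(n)}=(\theta_0+t\delta)x_0$. Then $\hat\theta_n\le\theta_0+t\delta$ if and only if $D_n(0)\le\{g(x_{(n)})-y_0\}/\delta$, and the right side tends to $t\,x_0'\nabla g(x_*)$. □

### 5.2 Confidence interval

Under the assumptions of Theorem 5.2, put $\tau_n=n^{2/(p+2)}$ and let $m\to\infty$ with $m/n\to0$. Since the limit law is continuous, the theorem of Politis and Romano (1994) applies: the empirical distribution function of $\tau_m(\hat\theta_m-\hat\theta_n)$ over the subsamples of size $m$ converges to that of the limit, uniformly in probability. If $\hat q_\alpha$ is its $\alpha$-quantile, then

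$$\big[\hat\theta_n-\hat q_{1-\alpha/2}/\tau_n,\ \hat\theta_n-\hat q_{\alpha/2}/\tau_n\big]$$

covers $\theta_0$ with probability tending to $1-\alpha$. Its length has the DEA order, although $\Psi$ need not be convex.

## 6 Conclusion

Linear interpolation of the FDH improves its rate when it is repeated along the directions in which the technology is convex. Under Assumptions 1–2, the best possible exponent depends only on the graph of those directions, through (2.1), and the IFDH estimator attains it. Full convexity is only one of many assumptions that give the DEA rate.

Some questions remain. We have not determined the exact power of the logarithm when $h>1$. The finite algorithm and the limit law are established only for the diminishing returns model. We have not studied finite sample performance.

## A Appendix: Proof of Proposition 4.1

Constants depend only on $d$. Put $\kappa=(d+s)/2$, so that $\kappa\ge3/2$ and $d\le2\kappa-1$, and let $\ell=1+\log(1/\varepsilon)$. The function $\gamma$ is monotone, so $B$ is Lebesgue measurable. From the definition of the hull,

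$$z\in B\ \Longrightarrow\ (I\cap\operatorname{hull}(A\cup\{z\}))\setminus A\subset B.\tag{A.1}$$

### A.1 Reduction to lattices

Up to a null set, partition $I$ into boxes $W=\prod_jW_j$. The side $W_d$ has the form $[2^{-l},2^{1-l}]$ with $l\ge1$. For $j<d$, the side $W_j$ is $[2^{-l},2^{1-l}]$ or $[1-2^{1-l},1-2^{-l}]$ with $l\ge2$. Let $W^*$ be the concentric box with doubled sides. The boxes $W^*$ have bounded overlap, and $\sum_W|W|^{1-1/\kappa}<\infty$. We shall prove

$$|B\cap W|\le C\ell^{h-1}\big(\varepsilon^{1/\kappa}|W|^{1-1/\kappa}\big)^{1/3}|B\cap W^*|^{2/3}.\tag{A.2}$$

Summing over $W$ with Hölder's inequality then gives $|B|\le C\ell^{h-1}\varepsilon^{1/(3\kappa)}|B|^{2/3}$, which is the first assertion.

Fix $W$ and put $\delta=(\varepsilon/|W|)^{1/\kappa}\ge\varepsilon$. Apply an increasing affine map to each axis so that $W=[1,2]^d$ and $W^*=[1/2,5/2]^d$. This preserves admissibility. Now $I\supset[0,3]^{d-1}\times[0,2]$, and $\gamma\le\delta^\kappa$ on $B$. With $\beta=|B\cap W^*|$ in the new coordinates, (A.2) reads

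$$|B\cap W|\le C\ell^{h-1}\delta^{1/3}\beta^{2/3}.\tag{A.3}$$

This is trivial if $\beta\le\delta$, so assume $\beta>\delta$.

Let $K=8^d$. For a vector $b$ of integers $b_j\ge4$, put $\lambda_j=2^{-b_j}$, $\Lambda=\prod_j\lambda_j$ and $\lambda_*=\min_j\lambda_j$. Let $E_b$ be the set of points $\xi\in B\cap[7/8,2]^d$ of the lattice $\prod_j\lambda_j\mathbb Z$ such that

$$\xi-\lambda\notin A,\qquad \xi-K\lambda_je_j\in A\ \text{ whenever }\lambda_j\le1/(8K).\tag{A.4}$$

Put $m_b=|E_b|\Lambda$.

**Lemma A.1.** *We have $|B\cap W|\le\sum_bm_b$, $\ m_b\le\beta$ and $m_b\le C\lambda_*$.*

*Proof.* For $z\in B\cap W$, let $a\in[0,1/4]^d$ maximize $\prod_ja_j$ subject to $z-a\notin\operatorname{int}A$. The maximum is positive because $A$ is closed. Choose $b$ with $a_j/8<\lambda_j\le a_j/4$, and the lattice point $\xi$ with $z_j-2\lambda_j<\xi_j\le z_j-\lambda_j$.

The point $\xi-\lambda$ exceeds $z-a$ in every coordinate, so it is not in $A$. In particular $\xi\in B$, by (A.1). If $\lambda_j\le1/(8K)$, the vector $z-\xi+K\lambda_je_j$ lies in $[0,1/4]^d$, and the product of its coordinates exceeds $K8^{-d}\prod_ia_i=\prod_ia_i$. By maximality, $\xi-K\lambda_je_j\in A$. So $\xi\in E_b$ and $z$ lies in the box $[\xi+\lambda,\xi+2\lambda]$. This proves the first bound.

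The boxes $[\xi-\lambda,\xi]$, $\xi\in E_b$, have disjoint interiors and lie in $B\cap W^*$, which gives the second.

A line parallel to $e_j$ contains at most $K$ points of $E_b$ if $\lambda_j\le1/(8K)$, by (A.4), and at most $16K$ otherwise. Choosing $j$ with $\lambda_j=\lambda_*$ gives the third. □

### A.2 Interpolation in a plane

Fix $b$ and put $\eta=1/(2d)$. An $ij$-plane is a plane on which all coordinates other than $i$ and $j$ are constant.

**Lemma A.2.** *Let $ij$ be an edge of $G$, and let $L\ge1$ be an integer with $L\max(\lambda_i,\lambda_j)\le1/(8K)$. After discarding at most*

$$CL^2\lambda_*\max(\lambda_i,\lambda_j)/\Lambda\tag{A.5}$$

*points, $E_b$ can be divided into at most $C\beta/(L\Lambda)$ classes, each lying in one $ij$-plane, with the following property. If $\xi$ and $\xi'$ are in the same class, then $\xi'-\eta\lambda$ is dominated by a convex combination of $\xi$ and a point of $A$ in that plane.*

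*Proof.* Measure each coordinate in units of its mesh, so that the lattice is $\mathbb Z^d$. Put $R=16d(K+1)L$ and $\alpha=1/(2R)$.

Let $\xi\in E_b$ and write $(u,w)=(\xi_i,\xi_j)$. The section of $A$ by the $ij$-plane through $\xi$ is the subgraph of a concave, nonincreasing, upper semicontinuous function $\psi$. This function is bounded above and equals $-\infty$ far to the right. By (A.4),

$$\psi(u-1)<w-1,\qquad\psi(u)\ge w-K,\qquad\psi(u-K)\ge w.$$

By concavity, $\sigma=\psi(u-1)-\psi(u)$ therefore lies in $[1/K,K]$.

For $\rho>0$, let $H(\rho)=\max_v\{\psi(v)+\rho v\}$ and let $v(\rho)$ be the smallest maximizer. Maximizers are nondecreasing in $\rho$. For $\rho=\sigma$ one of them lies in $[u-1,u]$, so $H(\sigma)<w+\sigma u-1$.

Call $\xi$ *flat* if $v(\sigma-\alpha)\le u-R$ and $v(\sigma+\alpha)\ge u+R$. In that case

$$|\psi(v)-\psi(u)+\sigma(v-u)|\le\alpha|v-u|\qquad\text{for }|v-u|\le R.\tag{A.6}$$

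We discard the points that are not flat.

*The number of discarded points.* Say that $\xi$ is charged to $\rho\in[1/(2K),2K]$ if

$$|v(\rho)-u|\le R\quad\text{and}\quad H(\rho)\le w+\rho u-\tfrac12.\tag{A.7}$$

If $\xi$ is not flat, the first inequality holds on one of the intervals $(\sigma-\alpha,\sigma)$ and $(\sigma,\sigma+\alpha)$. The second then follows from $H(\rho)\le H(\sigma)+(\rho-\sigma)v(\rho)$. So $\xi$ is charged to an interval of length $\alpha$.

Fix $\rho$. Each plane contains at most $K(2R+1)$ points charged to $\rho$. We claim that at most $C\lambda_*\max(\lambda_i,\lambda_j)/\Lambda$ planes contain such a point. Let $\lambda_l=\lambda_*$. If $l\in\{i,j\}$, this quantity bounds the total number of planes meeting $E_b$.

Otherwise, fix the coordinates other than $i,j,l$. Let $\xi$ and $\xi'$ be charged to $\rho$, with $\xi_l'\le\xi_l-K$. Since $\xi-Ke_l\in A$, the point $(u,w)$ belongs to the section through $\xi'$. Applying (A.7) to $\xi'$ gives

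$$w+\rho u\le w'+\rho u'-\tfrac12.$$

The values of $w+\rho u$ lie in $[0,C/\min(\lambda_i,\lambda_j)]$. Hence at most $C/\min(\lambda_i,\lambda_j)$ values of $\xi_l$ occur. There are at most $C\lambda_i\lambda_j\lambda_l/\Lambda$ choices of the fixed coordinates, and the claim follows. Integrating over $\rho$ and dividing by $\alpha$ gives (A.5).

*The classes.* Put two flat points in the same class if they have the same plane, the same $\lfloor u/L\rfloor$ and the same $\lfloor4\{w-\psi(u)\}/\eta\rfloor$. The last index takes a bounded number of values, since $1<w-\psi(u)\le K$.

For flat $\xi$, let $T(v)=w-\sigma(v-u)$. By (A.6), $\psi(u\pm R)\ge T(u\pm R)-K-1$. So, over $|v-u|\le L$, the segments from $(u,w)$ to $(u\pm R,\psi(u\pm R))$ lie above

$$T-(K+1)L/R=T-\eta/8.$$

A point $\xi'$ of the same class has $|u'-u|<L$ and $w'\le T(u')+\alpha L+\eta/4\le T(u')+\eta/2$. This proves the domination property.

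*The number of classes.* For flat $\xi$, consider the set

$$D_\xi=\big\{z\bigm||z_i-u|\le L,\ -\tfrac34<z_j-T(z_i)\le-\tfrac14,\ \xi_l-1\le z_l\le\xi_l\text{ for }l\ne i,j\big\},$$

which has volume $L$. It lies below the two segments, so it is contained in $\operatorname{hull}(A\cup\{\xi\})$.

It is also disjoint from $A$. To see this, let $\tilde\psi\ge\psi$ describe the section of $A$ at $z_l=\xi_l-1$, $l\ne i,j$. The concave function $\tilde\psi-T$ is less than $-1$ at $u$, by (A.4), and at least $-K-1$ at $u\pm R$. It is therefore at most $-1+KL/R\le-3/4$ on $|v-u|\le L$.

The bound on $L$ gives $D_\xi\subset W^*$. The hull lies below the top corner of $I$, so $D_\xi\subset I$ as well. By (A.1), $D_\xi\subset B\cap W^*$.

Choose one $\xi$ in each class. The sets $D_\xi$ have bounded overlap, because a point of $D_\xi$ determines the plane and $\lfloor u/L\rfloor$ up to a bounded number of choices. In the present units $B\cap W^*$ has volume $\beta/\Lambda$, which gives the bound on the number of classes. □

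### A.3 Interpolation along a forest

Suppose that $m=m_b>0$, and put $\tau=m/\lambda_*\le C$. For each edge $e=ij$ let

$$L_e=\big\lfloor c_0\{\tau/\max(\lambda_i,\lambda_j)\}^{1/2}\big\rfloor.$$

Choose $c_0$ so small that $c_0^2\tau\le1/(8K)$ and that (A.5) is at most $|E_b|/(2d)$ for $L=L_e$. Lemma A.2 then applies whenever $L_e\ge1$.

**Lemma A.3.** *If $\mathcal F$ is a forest in $G$ whose edges satisfy $L_e\ge1$, then*

$$\delta^\kappa\ge c\,(m/\beta)^{d-1}\Lambda\prod_{e\in\mathcal F}L_e.$$

*Proof.* We use a pruning argument like the method of refinements of Christ (1998). Remove the points discarded for any edge of $\mathcal F$; there are fewer than $|E_b|/2$ of them. An edge $e$ has at most $C|E_b|\beta/(mL_e)$ classes. Put $N_e=c_1L_em/\beta$. As long as some class of some edge $e$ has a positive number of remaining points smaller than $N_e$, remove them. Each class is emptied at most once, so for small $c_1$ this removes fewer than $|E_b|/2$ points. A nonempty set $E'$ remains, and for each $e$ every point of $E'$ has at least $N_e$ points of $E'$ in its class.

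Order the edges of $\mathcal F$ by stripping leaves, so that each edge has an endpoint belonging to no later edge. Start at some $\xi^0\in E'$. For each edge in turn, move to any point of $E'$ in the class of the current point. There are at least $\prod_eN_e$ such paths.

Each endpoint is reached by at most $K^d$ paths. Indeed, the coordinate of the stripped leaf does not change after its move. Given the endpoint and the preceding point, the next point therefore lies on a known line parallel to an axis, and this line contains at most $K$ points of $E_b$.

Along a path $\xi^0,\xi^1,\dots$ we have $\xi^t-t\eta\lambda\in\operatorname{hull}(A\cup\{\xi^0\})$. This follows by induction, on translating the segment of Lemma A.2 by $-t\eta\lambda$: its endpoint in $A$ stays in $A$.

Since $(d-1)\eta<1/2$, this hull contains the box $[\xi-\lambda,\xi-\lambda/2]$ for every endpoint $\xi$. These boxes are disjoint, lie in $I\setminus A$, and have volume $2^{-d}\Lambda$. Their total volume is at most $\gamma(\xi^0)\le\delta^\kappa$. As $m\le\beta$ and $\mathcal F$ has at most $d-1$ edges, the lemma follows. □

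### A.4 Summation over the lattices

Let $b_*=\max_jb_j$ and $S_t=\{j\mid b_j\ge t\}$ for $t=1,\dots,b_*$. Let $N$ be the number of these $t$ for which $S_t$ is not critical. Let $r\ge1$ be the least integer with $2^{-r}\le c_0^2\tau$. Then $m$ is of exact order $2^{-b_*-r}$. An edge $ij$ with $\min(b_i,b_j)>r$ satisfies

$$L_{ij}\ge\max\big\{1,\tfrac12\,2^{\{\min(b_i,b_j)-r\}/2}\big\}.$$

If $r\ge b_*$, take $\mathcal F$ empty. Otherwise, take a spanning forest of the graph on $S_{b_*}$ and extend it successively to spanning forests on $S_{b_*-1},\dots,S_{r+1}$. For each $t>r$, the resulting forest $\mathcal F$ has $|S_t|-k(S_t)$ edges within $S_t$. Since $-\log_2\Lambda=\sum_t|S_t|$, we obtain

$$-\log_2\Big(\Lambda\prod_{e\in\mathcal F}L_e\Big)\le C+\sum_{t\le\min(r,b_*)}|S_t|+\sum_{r<t\le b_*}\frac{|S_t|+k(S_t)}2.\tag{A.8}$$

This is where (2.1) enters. Each term of the first sum is at most $2\kappa-1$. Each term of the second is at most $\kappa$, and at most $\kappa-1/2$ if $S_t$ is not critical.

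If $r\le b_*$, the two sums total at most $\kappa(b_*+r)-r-(N-r)_+/2$. If $r>b_*$, they total at most $(2\kappa-1)b_*\le\kappa(b_*+r)-r$, and $N<r$. In both cases the total is at most $\kappa(b_*+r)-(r+N)/2$. Lemma A.3, with $d-1\le2\kappa$, now gives

$$\delta^\kappa\ge c\,(m/\beta)^{2\kappa}m^\kappa\,2^{(r+N)/2}.$$

Put $\zeta=\delta^{1/3}\beta^{2/3}\ge\varepsilon$, $\ Y=m/\zeta$, $\ \nu=\zeta2^{b_*}$ and $a=1/(6\kappa)\le1/9$. As $2^{-r}$ is of order $Y\nu$, the last inequality says that $Y\le C(2^{-N}Y\nu)^a$. Hence $Y\le C(2^{-N}\nu)^{a/(1-a)}$. Lemma A.1 also gives $Y\le C/\nu$. Use the first bound when $\nu\le1$, and the geometric mean of the two when $\nu>1$. This yields

$$m_b\le C\zeta\,2^{-cN}\min(\nu,1/\nu)^c.\tag{A.9}$$

The vector $b$ is determined by the chain of distinct sets among the $S_t$ and by their multiplicities. Noncritical sets have multiplicity at most $N$. At most $h$ sets of the chain are critical, and their multiplicities sum to $b_*-N$. So at most $C(N+1)^db_*^{h-1}$ vectors have given $b_*$ and $N$. Summing (A.9),

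$$\sum_bm_b\le C\zeta\sum_{b_*\ge1}b_*^{h-1}\min(\zeta2^{b_*},\zeta^{-1}2^{-b_*})^c\le C\zeta\,\ell^{h-1}.$$

By Lemma A.1 this proves (A.3), and hence the first assertion of Proposition 4.1.

For the second assertion, repeat the proof with $\kappa=(d+1)/2$. In the rescaled coordinates $A$ contains $(3,\dots,3,0)$. Let $\xi\in E_b$, $j<d$ and $\lambda_j\le1/(8K)$. In the $jd$-plane through $\xi$, interpolate between $\xi-K\lambda_je_j$ and the point with coordinates $(3,0)$. This shows that $\xi-2K\lambda_je_d\in A$, so $\lambda_d<2K\lambda_j$ by (A.4). If instead $\lambda_j>1/(8K)$, the same inequality is trivial.

Thus $b_*\le b_d+C$. Apart from a bounded number of values of $t$, which only affect the constant in (A.8), the set $S_t$ contains $d$ and is therefore connected. Its term in the second sum is then $(|S_t|+1)/2\le\kappa$, with equality only for $S_t=\{1,\dots,d\}$. The summation applies with this as the only critical set, and gives $|B|\le C\varepsilon^{2/(d+1)}$. □

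## References

Bogetoft, P., Tama, J. M. and Tind, J. (2000). Convex input and output projections of nonconvex production possibility sets, *Management Science* **46**, 858–869.

Cholaquidis, A. and Cuevas, A. (2018). Set estimation under biconvexity restrictions, arXiv:1810.08057.

Christ, M. (1998). Convolution, curvature, and combinatorics: a case study, *International Mathematics Research Notices* 1998, 1033–1048.

Deprins, D., Simar, L. and Tulkens, H. (1984). Measuring labor inefficiency in post offices. In *The Performance of Public Enterprises*, North-Holland, 243–267.

Farrell, M. J. (1957). The measurement of productive efficiency, *Journal of the Royal Statistical Society, Series A* **120**, 253–281.

Gijbels, I., Mammen, E., Park, B. U. and Simar, L. (1999). On estimation of monotone and concave frontier functions, *Journal of the American Statistical Association* **94**, 220–228.

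Hall, P., Park, B. U. and Stern, S. E. (1998). On polynomial estimators of frontiers and boundaries, *Journal of Multivariate Analysis* **66**, 71–98.

Jeong, S.-O. and Simar, L. (2006). Linearly interpolated FDH efficiency score for nonconvex frontiers, *Journal of Multivariate Analysis* **97**, 2141–2161.

Jung, H. A. (1978). On a class of posets and the corresponding comparability graphs, *Journal of Combinatorial Theory, Series B* **24**, 125–133.

Ki, D. and Guntuboyina, A. (2025). Totally concave regression, arXiv:2501.04360.

Korostelev, A. P., Simar, L. and Tsybakov, A. B. (1995a). Efficient estimation of monotone boundaries, *The Annals of Statistics* **23**, 476–489.

Korostelev, A. P., Simar, L. and Tsybakov, A. B. (1995b). On estimation of monotone and convex boundaries, *Publications de l'Institut de Statistique de l'Université de Paris* **39**, 3–18.

Matoušek, J. and Plecháč, P. (1998). On functional separately convex hulls, *Discrete and Computational Geometry* **19**, 105–130.

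Mukherjee, S., Patra, R. K., Johnson, A. L. and Morita, H. (2020). Least squares estimation of a quasiconvex regression function, arXiv:2003.04433.

Petersen, N. C. (1990). Data envelopment analysis on a relaxed set of assumptions, *Management Science* **36**, 305–314.

Podinovski, V. V. (2005). Selective convexity in DEA models, *European Journal of Operational Research* **161**, 552–563.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, *The Annals of Statistics* **22**, 2031–2050.

Post, T. (2001). Estimating non-convex production sets using transconcave DEA, *European Journal of Operational Research* **131**, 132–142.

Werner, E. (1994). Illumination bodies and affine surface area, *Studia Mathematica* **110**, 257–269.
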